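# Max-Type Non-Monotone Quasi-Newton Methods for General Ordering Cones: The Complexity of Invariant Reference Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-type line search compares a trial value with one reference vector that dominates the recent objective values. Anshika, Kishor, Ghosh and Wen proposed such a search for set optimization with an arbitrary ordering cone. We consider all reference rules that commute with translations and positive scalings of the objective. We study their dimension-free complexity on strongly convex problems with one selection, bounded Hessians and uniformly positive definite, bounded Hessian approximations. The least upper bound needs $O(\log(1/\varepsilon))$ iterations. Any other rule that minimizes a fixed nonzero functional from the dual cone over the upper bounds needs $\Theta(\varepsilon^{-2})$ iterations. Every remaining rule can cycle. The negative results require a small Armijo parameter and a condition number at least an absolute constant. The iteration lower bounds hold with exact BFGS updates, and the cycles use steepest descent. Hence, under these conditions, no invariant rule has a uniform linear rate unless the cone is simplicial. For the Lorentz cone in $\mathbb R^3$, this covers all Armijo parameters up to $10^{-3}$.

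**Keywords.** BFGS update; Lower complexity bound; Non-monotone line search; Set optimization; Simplicial cone.

**2020 MSC.** 90C53, 90C29, 90C60.

## 1. Introduction

Descent methods for set-valued maps with finitely many smooth selections began with Bouza et al. [3], and a quasi-Newton version was given in [11]. Anshika et al. [2] combined it with non-monotone line searches for a general ordering cone $K$. Their max-type search follows Grippo et al. [12], who compare the trial value with the largest recent value. For a general cone, however, the recent values need not have a least upper bound. The authors of [2] therefore build a reference vector from a scalarization. This paper asks how much can be achieved by the best choice of that vector.

For scalar strongly convex problems, Dai [7] proved that the max-type search preserves linear convergence. Monotone vector methods converge linearly on strongly convex problems, both for the orthant [9] and for general cones [5]. Non-monotone vector methods were studied by Qu et al. [16] and Mita et al. [14]. Pinheiro and Grapiglia [15] obtained an $O(\varepsilon^{-2})$ bound for the orthant when the permitted increases are summable; their 2024 preprint leaves the max-type case open. On the negative side, the slow examples in [4] and the BFGS counterexamples in [6, 13] are nonconvex, and the BFGS lower bound in [8] concerns a class without a uniform strong convexity constant. We know of no earlier lower bound that separates ordering cones or reference rules.

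Our contributions are listed below. They concern rules that are invariant under translation and positive scaling, under Assumption 1.1.

- The rules fall into three classes. Their worst-case iteration counts are $O(\log(1/\varepsilon))$, $\Theta(\varepsilon^{-2})$ and $+\infty$ (Theorem 3.1).
- For a non-simplicial cone, the best rule needs $\Theta(\varepsilon^{-2})$ iterations. Strong convexity then gives no better order than nonconvexity.
- The iteration lower bounds are attained with exact BFGS updates and unit steps, along a new self-similar BFGS trajectory.

The lower bounds need a small Armijo parameter, and constants $\mathsf a\le\mathsf a_0$ and $\mathsf b\ge\mathsf b_0$ below, where $\mathsf a_0,\mathsf b_0$ are absolute. The dimension of the BFGS examples grows with the number of iterations. The rule printed in [2] is not invariant, and Example 6.2 shows separately that it can cycle.

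The problem under study is
$$\preceq^l\text{-}\min_{z\in\mathbb R^n}\ \mathscr F(z),\qquad \mathscr F(z)=\{f^1(z),\dots,f^p(z)\}\subset\mathbb R^m. \tag{SOP}$$
The obstruction is already present for one selection. Fix $e\in\operatorname{int}K$ and $0<\mathsf a\le\mathsf b$.

**Assumption 1.1.** We have $\mathscr F=\{f\}$ with $f\in C^2$. For all $z,u,k$, both $u^\top\nabla^2f(z)u$ and its approximation $u^\top B_ku:=(u^\top B_k^ju)_{j=1}^m$ lie between $\mathsf a\|u\|^2e$ and $\mathsf b\|u\|^2e$ in the order of $K$.

The bounds on $B_k$ correspond to those in [2, Theorem 5.1]. The lower bounds extend to every $p$ (Remark 5.1).

Section 2 fixes the notation. Section 3 describes the methods and states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives examples, and Section 7 concludes.

## 2. Notations and Definitions

The cone $K\subset\mathbb R^m$ is closed, convex, pointed and solid, and $y\preceq y'$ means $y'-y\in K$. The set
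$$W:=\{w\in K^*: w^\top e=1\}$$
is compact and convex. The Gerstewitz functional is $\Omega_e(y)=\max_{w\in W}w^\top y$. Thus $y\preceq\tau e$ if and only if $\Omega_e(y)\le\tau$.

Fix a basis $v_1,\dots,v_m\in K$ of $\mathbb R^m$ with $\sum_iv_i=e$; a small perturbation of $e/m,\dots,e/m$ provides one. Let $|y|$ be the largest absolute coordinate of $y$ in this basis. Then $|e|=1$ and $-|y|e\preceq y\preceq|y|e$. The Euclidean norm is $\|\cdot\|$.

The cone is *simplicial* if it is generated by a basis of $\mathbb R^m$.

**Proposition 2.1** (Yudin; see [1, Chapter 3]). *Every pair of points of $\mathbb R^m$ has a least upper bound for $\preceq$ if and only if $K$ is simplicial.*

Let $M\ge1$. A *window* is a tuple $Y=(y_0,\dots,y_M)$ of points of $\mathbb R^m$. Its set of upper bounds is $U(Y):=\bigcap_l(y_l+K)$.

**Definition 2.1.** An *invariant reference rule*, or briefly a *rule*, is a map $C$ on windows such that $C(Y)\in U(Y)$ and
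$$C(\tau y_0+y,\dots,\tau y_M+y)=\tau C(Y)+y\qquad(\tau>0,\ y\in\mathbb R^m).$$

Invariance says that the line search does not depend on the origin or the unit of the objective. No continuity is assumed.

**Definition 2.2.** For a rule $C$, let
$$W_C:=\{w\in W:\ w^\top C(Y)\le w^\top c\ \text{ for all }Y\text{ and all }c\in U(Y)\}.$$
The *overshoot* $\lambda(C)$ is the supremum of $\Omega_e(y-c)$ over all $Y$, $c\in U(Y)$ and $y\preceq C(Y)$ with $|y_l|,|c|,|y|\le1$.

## 3. Max-Type Quasi-Newton Methods

Write $f_k:=f(z_k)$, with $f_k:=f_0$ for $k<0$. Let $J_k$ be the $m\times n$ Jacobian at $z_k$, and put
$$Y_k:=(f_{k-M},\dots,f_k),\quad C_k:=C(Y_k),\quad U_k:=U(Y_k),\quad B_k(w):=\sum_jw_jB_k^j.$$
The following is [2, Algorithm 1] for one selection, with a general rule.

**Algorithm 1.**

*Step 1.* Choose $z_0$, symmetric matrices $B_0^j$, parameters $\beta,\nu\in(0,1)$ and $\varepsilon>0$. Set $k=0$.

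*Step 2.* With $Q_k(u):=J_ku+\frac12u^\top B_ku$, let $u_k$ minimize $\Omega_e(Q_k(u))$.

*Step 3.* Stop if $\|u_k\|<\varepsilon$.

*Step 4.* Set $z_{k+1}=z_k+t_ku_k$, where $t_k$ is the largest $t\in\{1,\nu,\nu^2,\dots\}$ with
$$f(z_k+tu_k)\preceq C_k+\beta tJ_ku_k. \tag{3.1}$$

*Step 5.* Choose $B_{k+1}$, increase $k$, and return to Step 2.

We call the $B_k$ *BFGS matrices* if, for every $w$ with $B_0(w)$ positive definite, $B_k(w)$ is generated by the BFGS formula for $w^\top f$. This covers updating along generators of $K^*$. It also covers coordinatewise updating from positive definite initial matrices.

Let $\mathcal N_C(\varepsilon)$ be the supremum of the number of completed iterations. The supremum is over all dimensions and all finite runs that satisfy Assumption 1.1 and the normalization $f(z)\succeq f_0-e$ for all $z$.

**Theorem 3.1.** *There are absolute constants $0<\mathsf a_0<\mathsf b_0$ such that the following holds whenever $\mathsf a\le\mathsf a_0$ and $\mathsf b\ge\mathsf b_0$. Let $C$ be a rule.*

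(i) *If $W_C=W$, then $\mathcal N_C(\varepsilon)=O(\log(1/\varepsilon))$ for every $\beta$.*

(ii) *If $\emptyset\ne W_C\ne W$, then $\mathcal N_C(\varepsilon)=O(\varepsilon^{-2})$ for every $\beta$, and $\mathcal N_C(\varepsilon)=\Omega(\varepsilon^{-2})$ for all sufficiently small $\beta$.*

(iii) *If $W_C=\emptyset$, then $\mathcal N_C(\varepsilon)=+\infty$ for all sufficiently small $\beta$ and $\varepsilon$.*

*If $K$ is not simplicial, case* (i) *is empty and case* (ii) *is not. Moreover, there is then $\beta_K>0$, depending only on $K$ and $e$, such that $\mathcal N_C(\varepsilon)=\Omega(\varepsilon^{-2})$ for every $M\ge1$, every rule and every $\beta\le\beta_K$. All these lower bounds hold with BFGS matrices.*

The implied constants may depend on all fixed data, but not on $n$ or $\varepsilon$. The theorem follows from Theorems 4.1, 4.2, 5.1 and 5.2, together with the next proposition.

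**Proposition 3.1.**

(i) *The following are equivalent: $W_C=W$; $\lambda(C)=0$; $C(Y)$ is always the least element of $U(Y)$. Such a rule exists if and only if $K$ is simplicial.*

(ii) *For every $K$ and $M$, there is a rule with $W_C\ne\emptyset$.*

(iii) *If $K$ is not simplicial, the infimum of $\lambda(C)$ over all $M\ge1$ and all rules is positive.*

*Proof.* Part (i) follows from the definitions, scaling and Proposition 2.1.

For (ii), fix $w_0\in W\cap\operatorname{int}K^*$. Its sublevel sets on any translate of $K$ are compact. Let $C(Y)$ be the lexicographically smallest minimizer of $w_0^\top c$ on $U(Y)$. This is a rule, and $w_0\in W_C$.

For (iii), take $y',y''$ without a least upper bound, and let $Y=(y',y'',\dots,y'')$. The set $U=U(Y)$ does not depend on $M$. Let $c_1$ minimize $w_0^\top c$ on $U$, and choose $c_2\in U$ with $c_1\not\preceq c_2$.

If $y\in U$ and $y\preceq c_1$, then $y=c_1$. Hence $\max_{i=1,2}\Omega_e(y-c_i)$ is positive on $U$. It has a positive minimum on the compact set $U':=\{y\in U:w_0^\top(y-c_1)\le1\}$.

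If $C(Y)\in U'$, take $y=C(Y)$. Otherwise, take the point $y$ of the segment $[y',C(Y)]$ with $w_0^\top(y-c_1)=1$. In both cases $y'\preceq y\preceq C(Y)$, the point $y$ lies in a fixed bounded set, and $\max_i\Omega_e(y-c_i)$ is at least a fixed positive number. Scaling gives (iii). □

## 4. Convergence Analysis

Put $\varphi_k:=-\Omega_e(Q_k(u_k))$, $\kappa:=\mathsf b/\mathsf a$ and $\varsigma:=\beta\nu(1-\beta)/\kappa$. We use the standard gap function (see [5])
$$G(y):=\max_z\{-\Omega_e(f(z)-y)\}.$$
It is monotone, $G(y+\tau e)=G(y)+\tau$, and $G(f_k)\ge0$.

**Lemma 4.1.** *Under Assumption 1.1:*

(i) $\varphi_k\ge\frac{\mathsf a}2\|u_k\|^2$;

(ii) $f_{k+1}\preceq f_k+\kappa\varphi_ke$ *and* $\beta t_kJ_ku_k\preceq-\varsigma\varphi_ke$;

(iii) $\kappa^{-1}G(f_k)\le\varphi_k\le\kappa G(f_k)$.

*Parts* (i) *and* (ii) *do not use the lower bound on $\nabla^2f$.*

*Proof.* By the minimax theorem, there is $w\in W$ such that $u_k$ minimizes $w^\top Q_k$ with value $-\varphi_k$. Thus $\varphi_k=\frac12u_k^\top B_k(w)u_k$, which gives (i).

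Next, $J_ku_k\preceq Q_k(u_k)\preceq-\varphi_ke$, and by (i),
$$f(z_k+tu_k)\preceq f_k+tJ_ku_k+\kappa t^2\varphi_ke.$$
So every $t\le(1-\beta)/\kappa$ satisfies (3.1), even with $f_k$ in place of $C_k$. Hence $t_k\ge\nu(1-\beta)/\kappa$, and (ii) follows.

Finally, let $\psi(\tau):=-\min_u\{\Omega_e(J_ku)+\frac\tau2\|u\|^2\}=\psi(1)/\tau$. Both $\varphi_k$ and $G(f_k)$ lie in $[\psi(\mathsf b),\psi(\mathsf a)]$, which gives (iii). □

### 4.1. Least upper bounds

If $W_C=W$, then (3.1) is equivalent to
$$f(z_k+tu_k)\preceq c+\beta tJ_ku_k\qquad\text{for all }c\in U_k. \tag{4.1}$$
This test makes sense for every cone, and Lemma 4.1 remains valid for it. The next proof adapts the scalar argument of Dai [7].

**Theorem 4.1.** *Let $K$ be arbitrary, let Assumption 1.1 hold, and use* (4.1) *in Step 4. With $L:=1+\kappa^2$,*
$$\tfrac{\mathsf a}2\|u_k\|^2\le\kappa\,G(f_0)\Big(1+\frac{\varsigma}{\kappa L^M}\Big)^{-\lfloor k/(2M)\rfloor}.$$

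*Proof.* For $c\in U_k$ we have $f_{k+1}\preceq c-\varsigma\varphi_ke$, so $U_k\subseteq U_{k+1}$. Hence $\Gamma_k:=\inf_{U_k}G$ is non-increasing. Also $\Gamma_0=G(f_0)$ and $\Gamma_k\ge G(f_k)$.

Let $j\in[k,k+M]$ minimize $\varphi_j$. If $c\in U_k$, then $c-\varsigma\varphi_je\in U_{k+M+1}$. Therefore
$$\Gamma_{k+2M}\le\Gamma_k-\varsigma G(f_j)/\kappa.$$
By Lemma 4.1, $f_{i+1}\preceq f_i+\kappa^2G(f_i)e$. Induction gives $f_{j+l}\preceq f_j+(L^l-1)G(f_j)e$. Thus $f_j+(L^M-1)G(f_j)e\in U_{j+M}$, and
$$\Gamma_{k+2M}\le\Gamma_{j+M}\le L^MG(f_j).$$
The two displays yield $(1+\varsigma/(\kappa L^M))\Gamma_{k+2M}\le\Gamma_k$. Lemma 4.1 completes the proof. □

### 4.2. Upper bounds that minimize one functional

**Theorem 4.2.** *Let $W_C\ne\emptyset$ and $f\succeq f_0-\Delta e$. Let Assumption 1.1 hold, except possibly for the lower bound on $\nabla^2f$. A run with $N>M$ iterations satisfies*
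$$\frac{\mathsf a}2\sum_{k=0}^{N-M-1}\|u_k\|^2\le\frac{M+1}{\varsigma}\Big(1+\frac\kappa\varsigma\Big)^M\Delta.$$

*Proof.* Take $w\in W_C$ and put $V_k:=w^\top C_k=\min_{c\in U_k}w^\top c$. Since $C_k\in U_{k+1}$, the sequence $V_k$ is non-increasing. Its total decrease is at most $\Delta$.

Fix $k$. The conic program defining $V_{k+M+1}$ is strictly feasible. By duality, there are $w_0,\dots,w_M\in K^*$ with
$$\sum_lw_l=w,\qquad V_{k+M+1}=\sum_lw_l^\top f_{k+1+l}.$$
Let $T_i:=\sum_{l\ge i}w_l^\top e$, so that $T_0=1$.

Fix $i\in[0,M]$. For $l<i$, the value $f_{k+1+l}$ belongs to $Y_{k+i}$, so $C_{k+i}\succeq f_{k+1+l}$. For $l\ge i$, Lemma 4.1(ii) gives
$$C_{k+i}\succeq f_{k+1+l}+\Big(\varsigma\varphi_{k+i}-\kappa\sum_{j=i+1}^l\varphi_{k+j}\Big)e.$$
Apply $w_l$ to these inequalities and sum. Since $V_k\ge V_{k+i}$,
$$V_k-V_{k+M+1}\ge\varsigma T_i\varphi_{k+i}-\kappa\sum_{j=i+1}^MT_j\varphi_{k+j}.$$
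Backward induction on $i$ gives
$$\varsigma T_i\varphi_{k+i}\le(1+\kappa/\varsigma)^{M-i}(V_k-V_{k+M+1}).$$
Take $i=0$, sum over $k$, and use Lemma 4.1(i). □

## 5. Lower Bounds

We first construct a BFGS trajectory with unit steps that stays on a level set of a strongly convex function. We then add a slow drift in one more variable. Finally, we prescribe the objective values so that the overshoot of the rule pays for the Armijo decrease.

Self-similar BFGS trajectories were used for nonconvex functions in [6, 13]. Here the symmetry is a shift of coordinates.

### 5.1. A self-similar BFGS trajectory

Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. Let $\mathbf e_j$ be the standard basis of $\ell^2(\mathbb Z)$. Define the shift $S\mathbf e_j=\mathbf e_{j+1}$, the vectors $\gamma_j:=\mathbf e_j-\mathbf e_{j+1}$, and the bounded symmetric operator
$$D^\circ:=I+\sum_{j<0}\Big(\rho^{-1}(\gamma_{j+1}-\gamma_j)(\gamma_{j+1}-\gamma_j)^\top-\rho\,\gamma_j\gamma_j^\top\Big).$$
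Let $\alpha_i=0$ for $i<0$, $\alpha_0=1$, and
$$\alpha_i=(2-\rho)\alpha_{i-1}-\rho^{-3}\alpha_{i-2}\qquad(i\ge1). \tag{5.1}$$
The characteristic roots have modulus $\rho^{-3/2}<1$. Put
$$\chi:=\rho^{-2}\sum_{i\ge0}\alpha_i\mathbf e_{-i},\qquad s^\circ:=S\chi-\chi.$$

**Lemma 5.1.** *The operator $D^\circ$ is coercive, and*
$$D^\circ s^\circ=-\gamma_0,\qquad\gamma_0^\top s^\circ=-\rho^{-1},\qquad\gamma_1^\top s^\circ=\rho^{-2}.$$
*Moreover, $\gamma_k^\top(S^j\chi-S^k\chi)\le-0.28$ for all $j\ne k$.*

*Proof.* Let $\Theta(a,b):=(a+(\rho-1)b)^2+\rho(a-b)^2$, a positive definite form. Comparing coefficients, with $\rho^{-1}=\rho^2-1$ and $\rho^{-4}=\rho-1$, gives
$$c^2+\rho^{-1}(a-2b+c)^2-\rho(a-b)^2=\rho^2\big(a-(2-\rho)b+\rho^{-3}c\big)^2+\Theta(b,c)-\Theta(a,b).$$
Substitute $(\zeta_j,\zeta_{j+1},\zeta_{j+2})$ and sum over $j<0$:
$$\zeta^\top D^\circ\zeta=\rho^2\sum_{j<0}\big(\zeta_j-(2-\rho)\zeta_{j+1}+\rho^{-3}\zeta_{j+2}\big)^2+\Theta(\zeta_0,\zeta_1)+\sum_{j\ge2}\zeta_j^2. \tag{5.2}$$
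The last two terms control $(\zeta_j)_{j\ge0}$. The sequence $(\zeta_j)_{j<0}$ is the convolution of the brackets with the summable sequence $\alpha$, plus a geometrically decaying sequence determined by $\zeta_0,\zeta_1$. This proves coercivity.

Let $\delta_i:=\alpha_i-\alpha_{i-1}$. Then $\delta_0=1$, $\delta_1=1-\rho$, and $\delta_i$ satisfies (5.1) for $i\ge2$. We have $s^\circ_j=\rho^{-2}\delta_{1-j}$, which gives the two inner products. At $\zeta=s^\circ$, every square in (5.2) vanishes except $\rho(\zeta_0-\zeta_1)^2$. Hence $D^\circ s^\circ=\rho(\gamma_0^\top s^\circ)\gamma_0=-\gamma_0$.

Finally, $\gamma_k^\top S^j\chi=\rho^{-2}\delta_{j-k}$ and $\rho^{-2}/2>0.28$. So it suffices to prove $\delta_i\le1/2$ for $i\ge1$. Both $\delta_1$ and $\delta_2$ are negative. The quantity
$$E_i:=\delta_i^2-(2-\rho)\delta_i\delta_{i-1}+\rho^{-3}\delta_{i-1}^2$$
satisfies $E_1=\rho-1+\rho^{-3}<0.76$ and $E_{i+1}=\rho^{-3}E_i$ for $i\ge1$. Completing the square gives $E_i\ge0.73\,\delta_i^2$. Thus $\delta_i^2\le0.76\rho^{-6}/0.73<1/4$ for $i\ge3$. □

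Now adjoin a unit vector $\mathbf e_*$, orthogonal to $\ell^2(\mathbb Z)$ and fixed by $S$.

**Lemma 5.2.** *For every small $\omega>0$, there are a number $\theta$, a vector $s=\sigma\mathbf e_*+\bar s$ with $\bar s\in\ell^2(\mathbb Z)$, and a symmetric operator $H$ with the following properties. If*
$$\hat g:=\gamma_0-\omega\mathbf e_*,\qquad d:=\theta\gamma_1-\gamma_0+\rho\omega\mathbf e_*,$$
*then*
$$Hs=-\hat g,\qquad SHS^{-1}=H-\rho\,\hat g\hat g^\top+\rho^{-1}dd^\top, \tag{5.3}$$
$$\hat g^\top s=-\rho^{-1},\qquad d^\top s=\rho,\qquad(\theta-1)\Big(\frac1{2\rho}-\omega\sigma\Big)=\rho\omega\sigma. \tag{5.4}$$
*As $\omega\to0$, we have $H\to\operatorname{diag}(1,D^\circ)$ in norm, and*
$$\bar s=s^\circ+O(\omega^2),\qquad\sigma=2\omega/\rho+O(\omega^3),\qquad\theta=1+4\rho\omega^2+O(\omega^4).$$

*Proof.* For $(\omega,\tau_0,\tau_1,\theta)$ near $(0,0,0,1)$, define
$$H:=\begin{pmatrix}1&\mathbf b^\top\\ \mathbf b&D\end{pmatrix},\qquad\mathbf b:=-\omega\big((\rho-1)\mathbf e_0+\theta\mathbf e_1\big),$$
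$$D:=(1+\tau_0)I+\tau_1(S+S^{-1})+\sum_{j<0}\Big(\rho^{-1}(\theta\gamma_{j+1}-\gamma_j)(\theta\gamma_{j+1}-\gamma_j)^\top-\rho\,\gamma_j\gamma_j^\top\Big).$$
By Lemma 5.1, $H$ is coercive. Put $s:=-H^{-1}\hat g$.

The second identity in (5.3) holds block by block. Indeed, $SDS^{-1}-D$ is the summand with $j=0$, and $S\mathbf b-\mathbf b=\omega((\rho-1)\gamma_0+\theta\gamma_1)$. The two contributions to the corner entry cancel.

We solve (5.4) for $(\tau_0,\tau_1,\theta)$ by the implicit function theorem. The equations are analytic. They hold at the base point, since $\rho^{-2}+\rho^{-1}=\rho$. At $\omega=0$, the third equation is $(\theta-1)/(2\rho)=0$. It therefore suffices to show that the derivative of $(\gamma_0^\top s,\gamma_1^\top s)$ in $(\tau_0,\tau_1)$ is injective.

Let $(\dot\tau_0,\dot\tau_1)$ lie in its kernel, and put $T:=\dot\tau_0I+\dot\tau_1(S+S^{-1})$. Then $(D^\circ)^{-1}Ts^\circ$ is orthogonal to $\gamma_0$ and $\gamma_1$. By (5.3) at the base point, both $D^\circ s^\circ$ and $D^\circ Ss^\circ$ lie in the span of $\gamma_0,\gamma_1$. Hence $Ts^\circ$ is orthogonal to $s^\circ$ and $Ss^\circ$.

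Since $T$ is symmetric and commutes with $S$, the vector $Ts^\circ$ is also orthogonal to $S^{-1}s^\circ$. It is thus orthogonal to itself, so $Ts^\circ=0$. Its coordinate of index $2$ is $\dot\tau_1\rho^{-2}$. Therefore $\dot\tau_1=0$, and then $\dot\tau_0=0$.

The system is invariant under $(\omega,\mathbf e_*)\mapsto(-\omega,-\mathbf e_*)$. By local uniqueness, $\theta$ and $\bar s$ are even in $\omega$, and $\sigma$ is odd. The first row of $Hs=-\hat g$ gives
$$\sigma=\omega\big(1+(\rho-1)s^\circ_0+s^\circ_1\big)+O(\omega^3)=2\omega/\rho+O(\omega^3).$$
The expansion of $\theta$ now follows from (5.4). □

### 5.2. Prescribing the objective values

We need a smooth, vector-valued form of convex interpolation; compare [17]. Put $L_0:=\|\chi\|+2$.

**Lemma 5.3.** *There is an absolute $\mu\in(0,1]$ with the following property. Let finitely many vectors $\xi_k,g_k$ in a Euclidean space have norm at most $L_0$ and satisfy $g_k^\top(\xi_j-\xi_k)\le-1/4$ for $j\ne k$. Let $|v-e|\le1/20$ and $|r_k|\le1/12$. Then there is an $\mathbb R^m$-valued $F\in C^\infty$ with value $r_k$ and Jacobian $vg_k^\top$ at $\xi_k$, such that*
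$$\tfrac\mu2I\le\nabla^2(w^\top F)\le\tfrac4\mu I\qquad(w\in W).$$

*Proof.* First consider real values $r_k\in[-1/10,1/10]$. Set $\tilde g_k:=g_k-\mu\xi_k$ and
$$\ell_k(\xi):=r_k-\tfrac\mu2\|\xi_k\|^2+\tfrac\mu2\|\tilde g_k\|^2+\tilde g_k^\top(\xi-\xi_k).$$
On the ball of radius $(3+2L_0)\mu$ about $\xi_k$, we have $\ell_k-\ell_j\ge1/20-O(\mu)$ for $j\ne k$. Fix $\mu$ so that this is positive.

The Moreau envelope
$$\xi\mapsto\min_\zeta\Big\{\max_j\ell_j(\zeta)+\frac1{2\mu}\|\zeta-\xi\|^2\Big\}$$
is convex and has a $\mu^{-1}$-Lipschitz gradient. For $\|\xi-\xi_k\|\le2\mu$, its minimizer is $\xi-\mu\tilde g_k$. There it equals the affine function $\ell_k-\frac\mu2\|\tilde g_k\|^2$.

Convolve the envelope with a smooth even probability density supported in the ball of radius $\mu$, and add $\frac\mu2\|\xi\|^2$. The result has value $r_k$ and gradient $g_k$ at $\xi_k$. Its Hessian lies between $\mu I$ and $2\mu^{-1}I$.

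In the vector case, write $v=\sum_i\lambda_iv_i$ and $r_k=\sum_i\lambda_ir_{k,i}v_i$. Then $|\lambda_i-1|\le1/20$ and $|r_{k,i}|\le1/10$. Let $\phi_i$ interpolate the data $(r_{k,i},g_k)$, and put $F:=\sum_i\lambda_i\phi_iv_i$. □

**Proposition 5.1.** *There are absolute constants $\mathsf a_0,\mathsf b_0$ with the following property. Let $P\ge3$, let $|r_j|\le1/40$ for $0\le j<P$, and let $|h|\le1/20$ and $0<\epsilon\le1/200$. Suppose that*
$$h=0\qquad\text{or}\qquad\min_{w\in W}w^\top h<0\le\max_{w\in W}w^\top h.$$
*Then there is $\Delta_0$ such that, for every $N\ge1$, there are $f\in C^\infty$, points $z_0,\dots,z_N$ in dimension at most $2N+3$, and BFGS matrices. They satisfy Assumption 1.1 with $\mathsf a_0,\mathsf b_0$, and:*

(a) *for $k<N$, Step 2 returns $u_k=z_{k+1}-z_k$, with $\|u_k\|\ge1/2$ and $J_ku_k\succeq-e$;*

(b) *$f_{iP+j}=A_i+r_j$, where $|A_{i+1}-A_i-h|\le\epsilon$;*

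(c) *$f\succeq f_0-\Delta_0Ne$ everywhere.*

*If $h=0$, then in addition $A_i=0$ and $f\succeq f_0-\Delta_0e$.*

*Proof.* Suppose first that $h\ne0$. Put $v:=e+2\rho h/P$, so that $|v-e|\le1/20$. Apply Lemma 5.2 with $\omega=\sqrt{\eta/N}$. Here $\eta>0$ is small in terms of $h,P,\epsilon$ and independent of $N$. All $O$-constants below are absolute. Note that $1\le\theta^k\le1+O(\eta)$ for $0\le k\le N$.

*Step 1: the points.* Let $z_k:=x_k\mathbf e_*+\xi_k$, where
$$x_k:=\frac{\theta^k\sigma}{\theta-1},\qquad\xi_k:=\chi+\sum_{j=0}^{k-1}\theta^jS^j\bar s.$$
Then $s_k:=z_{k+1}-z_k=\theta^kS^ks$. Telescoping gives
$$\xi_k-\theta^kS^k\chi=\sum_{j=0}^{k-1}\theta^jS^j\big(\bar s-s^\circ-(\theta-1)S\chi\big)=O(\eta).$$
By Lemma 5.1, the pairs $(\xi_k,\theta^k\gamma_k)$, $0\le k\le N$, satisfy the hypotheses of Lemma 5.3 in their linear span $\mathcal V$.

*Step 2: the function.* Put
$$\Lambda:=\frac1{2\rho\sigma},\qquad q:=\frac{\rho\omega}\sigma=\frac{\rho^2}2+O(\eta),\qquad R(x):=\frac q2x^2v-\Lambda xe.$$
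The last equation in (5.4) says that $qx_0=\Lambda-\omega$. Hence
$$R(x_{k+1})-R(x_k)=\theta^{2k}\frac{1+\theta}2(\Lambda-\omega)\sigma v-\theta^k\Lambda\sigma e=\frac hP+O(\eta).$$
Choose $\eta$ so that the error has norm at most $\epsilon/P$, and put $A_i:=R(x_{iP})$.

The vectors $A_i+r_j-R(x_{iP+j})$ have norm at most $\frac1{40}+\frac1{20}+\epsilon<\frac1{12}$. Lemma 5.3 gives $F$ on $\mathcal V$ with these values at $\xi_{iP+j}$ and with Jacobian $\theta^kv\gamma_k^\top$ at $\xi_k$. Define
$$f(x\mathbf e_*+\xi):=R(x)+F(\xi).$$
This function has absolute Hessian bounds and satisfies (b). For $w\in W$, we have $\|\nabla(w^\top f)(z_0)\|^2=O(\Lambda^2)=O(N/\eta)$. Strong convexity then gives (c).

*Step 3: the matrices.* We have
$$J_k=vg_k^\top-\Lambda e\,\mathbf e_*^\top,\qquad g_k:=\theta^k(S^k\hat g+\Lambda\mathbf e_*),\qquad g_{k+1}-g_k=\theta^kS^kd.$$
Let $H_k:=S^kHS^{-k}$. By (5.3) and (5.4), $H_{k+1}$ is the BFGS update of $H_k$ for the pair $(s_k,g_{k+1}-g_k)$.

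The vectors $s_k$, $H_ks_k$ and $g_k$ lie in $\mathbb R\mathbf e_*\oplus\mathcal V$. The update therefore persists when $H_k$ is compressed to this space. Set $B_k(w):=(w^\top v)H_k$. The gradient differences of $w^\top f$ are $(w^\top v)(g_{k+1}-g_k)$, so these are BFGS matrices. They have absolute bounds by Lemma 5.2.

*Step 4: the directions.* The model is
$$Q_k(u)=\big(g_k^\top u+\tfrac12u^\top H_ku\big)v-\Lambda(\mathbf e_*^\top u)e.$$
By (5.3) and (5.4),
$$g_k^\top s_k=-\frac{\theta^{2k}}{2\rho}=-\tfrac12s_k^\top H_ks_k,\qquad g_k+H_ks_k=\theta^k\Lambda\mathbf e_*.$$
In particular, $Q_k(s_k)$ is a multiple of $e$.

By the hypothesis on $h$, the interval $\{w^\top v:w\in W\}$ contains $1$ and a smaller number. For small $\eta$, there is thus $w_k\in W$ with $w_k^\top v=\theta^{-k}$. The gradient of the strongly convex function $w_k^\top Q_k$ vanishes at $s_k$. Consequently, for $u\ne s_k$,
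$$\Omega_e(Q_k(u))\ge w_k^\top Q_k(u)>w_k^\top Q_k(s_k)=\Omega_e(Q_k(s_k)).$$
So $u_k=s_k$. For small $\eta$, we also have
$$\|s_k\|\ge\frac1{\rho\|\hat g\|}>\frac12,\qquad J_ks_k=-\frac{\theta^{2k}v+\theta^ke}{2\rho}\succeq-e.$$
This proves (a).

*The case $h=0$.* Omit the variable $x$. Take $z_k=S^k\chi$, $v=e$ and $H_k=S^kD^\circ S^{-k}$, compressed as above. Let $f$ interpolate the values $r_{k\bmod P}$ and the Jacobians $e\gamma_k^\top$.

By (5.3) and (5.4) at the base point, the $H_k$ obey the BFGS recursion. The model $(\gamma_k^\top u+\frac12u^\top H_ku)e$ has minimizer $S^ks^\circ$, and $J_ku_k=-e/\rho$. The Jacobian at $z_0$ is bounded independently of $N$, which gives the last assertion. □

### 5.3. Slow runs and cycles

**Theorem 5.1.** *Let $\mathsf a\le\mathsf a_0$, $\mathsf b\ge\mathsf b_0$ and*
$$0<\beta<\tfrac1{150}\min\{\lambda(C),\tfrac12\}.$$
*Then $\mathcal N_C(\varepsilon)=\Omega(\varepsilon^{-2})$. The bound is attained by runs with BFGS matrices and unit steps.*

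*Proof.* By scaling, there are $Y$, $c\in U(Y)$ and $y\preceq C(Y)$ such that all these vectors have norm at most $1/50$ and $\Omega_e(y-c)\ge3\beta$. Put
$$P:=M+2,\qquad(r_0,\dots,r_{M+1}):=(c+\beta e,y_0,\dots,y_M),\qquad h:=y-c-3\beta e.$$
If $h\in K$, replace $h$ by $0$. In either case $h\preceq y-c-3\beta e$, and Proposition 5.1 applies with $\epsilon=\beta$.

Since $J_ku_k\succeq-e$, every unit step passes (3.1) once we show
$$f_{k+1}\preceq C_k-\beta e. \tag{5.5}$$
If $k=iP+j$ with $0\le j\le M$, the window $Y_k$ contains $f_{iP}$. Hence
$$f_{k+1}=A_i+y_j\preceq A_i+c=f_{iP}-\beta e\preceq C_k-\beta e.$$
If $k=iP+M+1$, then $Y_k$ is the translate of $Y$ by $A_i$. Hence
$$f_{k+1}=A_{i+1}+c+\beta e\preceq A_i+h+c+2\beta e\preceq A_i+y-\beta e\preceq C_k-\beta e.$$
Thus $z_0,\dots,z_N$ is a run with $\|u_k\|\ge1/2$.

Replace $f$ by $4\varepsilon^2f(\cdot/(2\varepsilon))$. This preserves the Hessian bounds, the BFGS matrices and the test, and multiplies the steps by $2\varepsilon$. With $N=\lfloor1/(4\Delta_0\varepsilon^2)\rfloor$, the normalization in the definition of $\mathcal N_C$ holds. □

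**Theorem 5.2.** *Let $\mathsf a\le\mathsf a_0$, $\mathsf b\ge\mathsf b_0$ and $W_C=\emptyset$. For all sufficiently small $\beta$:*

(i) *$\mathcal N_C(\varepsilon)=+\infty$ for all small $\varepsilon$, even among runs with BFGS matrices;*

(ii) *steepest descent, that is, $B_k(w)=(w^\top e)I$, cycles through non-stationary points of a smooth, strongly $K$-convex function.*

*Proof.* Each $w\in W$ is positive on some vector $C(Y)-c$ with $c\in U(Y)$. By compactness, finitely many such vectors suffice. By the minimax theorem, a convex combination of them lies in $\operatorname{int}K$, and its weights can be taken rational. Repeating pairs, we obtain $(Y^i,c^i)$, $1\le i\le i_0$, and $\beta_0>0$ with
$$\sum_{i=1}^{i_0}\big(C(Y^i)-c^i\big)\succeq2i_0\beta_0e.$$
Translate the pairs successively so that $c^{i+1}=C(Y^i)-2\beta_0e$ for $i<i_0$. Then $c^1\preceq C(Y^{i_0})-2\beta_0e$.

Concatenate the blocks $(c^i+\beta_0e,Y^i)$ into $r_0,\dots,r_{P-1}$. Scale these vectors and $\beta_0$ so that $|r_j|\le1/40$. As in the proof of (5.5), the periodic sequence $f_k=r_{k\bmod P}$ satisfies $f_{k+1}\preceq C_k-\beta_0e$.

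For $\beta\le\beta_0$, Proposition 5.1 with $h=0$ gives arbitrarily long runs with the same $\Delta_0$. Scaling proves (i).

For (ii), let $z_k=\mathbf e_k\in\mathbb R^P$, with indices modulo $P$. Apply Lemma 5.3 with $v=e$, values $r_k$ and $g_k=\mathbf e_k-\mathbf e_{k+1}$. Then $u_k=z_{k+1}-z_k$ and $J_ku_k=-2e$. All unit steps are accepted when $\beta\le\beta_0/2$. □

**Remark 5.1.** For any $p$, take $f^i=f+c_i$ with constant vectors $c_i$, and use the same matrices for all selections. By invariance, all selections have the same model and the same test. The set-valued algorithm of [2], with the rule $C$ applied to each selection, therefore produces the runs above.

**Remark 5.2.** In the scaled runs of Theorem 5.1, $G(f_0)\le\kappa\varphi_0=O(\varepsilon^2)$. So the method needs $\Omega(\varepsilon^{-2})$ iterations even from a point whose optimality gap is already of order $\varepsilon^2$.

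## 6. Illustrative Examples

**Example 6.1** (Lorentz cone). Let $K=\{y\in\mathbb R^3:y_3\ge(y_1^2+y_2^2)^{1/2}\}$ and $e=(0,0,1)$. For the basis $v_i=\frac13(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3,1)$, we have $|y|\le|y_3|+2(y_1^2+y_2^2)^{1/2}$.

Let the entries of $Y$ be the two points $(\pm4,0,0)$, with repetitions, and let $\bar c=C(Y)$. Then $\bar c\in K$ and $\bar c_3\ge4$. Choose the sign in $w=(0,\pm1,1)\in W$ so that $w^\top\bar c\ge\bar c_3$, and put
$$c:=(0,\mp3,5)\in U(Y),\qquad y:=\frac{4\bar c}{w^\top\bar c}\preceq\bar c.$$
The vectors $c$, $y$ and the entries of $Y$ have norm at most $12$, and $w^\top(y-c)=2$. Hence $\lambda(C)\ge1/6$.

Theorem 5.1 therefore applies to every rule and every $M\ge1$ when $\beta\le10^{-3}$. This includes the customary value $10^{-4}$. By Theorem 4.2, the order $\varepsilon^{-2}$ is attained by the upper bound with the least third coordinate.

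**Example 6.2** (the rule of [2]). After the first iteration, the reference vector in [2, Algorithm 1] is
$$\max\{w^\top f_l:\ w\in K^*,\ \|w\|=1,\ l\text{ recent}\}\,e.$$
Let $m\ge2$, $e=(1,\dots,1)\in\operatorname{int}K$ and $\beta\le1/2$. Choose a smooth even function $\phi$ on $\mathbb R$, with $\phi''$ between two positive constants, such that
$$\phi'(1)=2,\qquad\phi'(2+\sqrt5)=1+\sqrt5.$$
Let $f=(\phi+T)e$, $z_0=2+\sqrt5$ and $B_0^j=1$. With unit steps, BFGS follows the known four-cycle of the secant method (see [10]):
$$2+\sqrt5,\quad1,\quad-2-\sqrt5,\quad-1.$$
The matrices alternate between $1$ and $(3-\sqrt5)/2$. The first step passes the monotone test, because $\phi$ decreases by at least $2(1+\sqrt5)\ge\frac12(1+\sqrt5)^2$.

Let $d_-<d_+$ be the extreme values of $w^\top e$ over unit vectors $w\in K^*$. As $T\to\pm\infty$, the later reference vectors are $(d_\pm T+O(1))e$. Since $d_+>1$ or $d_-<1$, some $T$ makes every later unit step acceptable. No point of the cycle is stationary. Thus [2, Theorem 5.1] does not hold for the max-type algorithm as printed.

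**Example 6.3** (two repairs with the Gerstewitz functional). Let $m\ge2$. First consider the invariant rule
$$C(Y)=y_M+\max_l\Omega_e(y_l-y_M)\,e.$$
Given $w\in W$, choose $h$ with $w^\top h=0<\Omega_e(h)$ and $e+h\in K$. For $Y=(e+h,0,\dots,0)$ and $c=e+h$, we get $w^\top(C(Y)-c)=\Omega_e(h)>0$. So $W_C=\emptyset$, and Theorem 5.2 applies even to the orthant.

Next consider $C(Y)=\max_l\Omega_e(y_l)\,e$, which commutes with scalings only. Take $h\notin K\cup(-K)$ with $|h|=1/40$. Apply Proposition 5.1 with $P=3$, $r_j=jh/3$ and $\epsilon=\Omega_e(-h)/12$. Then $f_{k+1}-f_k\preceq h/3+\epsilon e$.

Replace $f$ by $f-Th$ with $T$ large. Every $w\in W$ attaining $\Omega_e(f_{k+1})$, $k<N$, then satisfies $w^\top h\le-6\epsilon$. Hence $\Omega_e(f_{k+1})\le\Omega_e(f_k)-\epsilon$, and (5.5) holds for $\beta\le\epsilon$. After scaling, this repair also needs $\Omega(\varepsilon^{-2})$ iterations.

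## 7. Conclusion

We determined how far the max-type method of [2] can be improved by an invariant choice of its reference vector. Under Assumption 1.1, with $\mathsf a\le\mathsf a_0$, $\mathsf b\ge\mathsf b_0$ and a small Armijo parameter, a uniform linear rate is possible exactly for simplicial cones. For every other cone, the best dimension-free complexity is $\Theta(\varepsilon^{-2})$, and exact BFGS updates do not improve it. Testing against all upper bounds, as in (4.1), restores the linear rate for every cone.

We have not determined the largest $\beta$ for which the lower bounds hold; in particular, Theorems 5.1 and 5.2 do not cover $\beta=1/2$. Our BFGS examples depend on $\varepsilon$ and have no uniform bound on third derivatives, so they do not exclude fast asymptotic convergence on a fixed smooth problem. The worst case of BFGS in a fixed dimension, and upper bounds for several selections, are left for future work.
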